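\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Controllability of Undirected Heterogeneous Multi-Agent Networks with $O(\Delta)$ Distinct Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Chen, Guan and Wang showed that an undirected network of heterogeneous linear agents can be made controllable exactly when every agent is controllable and the topology is leader-follower connected. Their design gives each of the $n$ agents its own gain. This paper proves that the same two conditions remain necessary and sufficient when the agents share at most $38\Delta$ gain values, where $\Delta\ge2$ bounds the degrees, however large $n$ is. Which agents share a value is decided in polynomial time from the unweighted graph alone. For any fixed positive edge weights and any observable single-input single-output agents with sign-normalized outputs, almost every choice of the values then works for all leader sets at once. The order of the bound is optimal, since $\Delta-1$ values can be necessary. The restriction to undirected topologies cannot be dropped, since strongly connected digraphs of degree three can require more than $n/3$ values. The proof rests on a colouring of any connected graph under which the determinant, with one diagonal variable per colour, is irreducible for every real symmetric matrix with that graph.

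\textbf{keywords:} Heterogeneous multi-agent networks; Controllability; Shared gains; Graph colouring; Irreducible polynomial.
\end{abstract}

\section{Introduction}

A multi-agent network (MAN) is usually steered through a few leaders, while the other agents only react to their neighbors. Controllability asks whether the leaders can drive the whole network to an arbitrary state. In a large network the edge weights are often imposed by the application, and the local controllers are available in only a few types. It is therefore natural to ask how many different controllers are needed.

The study of leader-follower controllability goes back to Tanner \cite{Tanner04}. Ji et al.\ \cite{Ji09} identified leader-follower connectedness as a necessary condition, and Rahmani et al.\ \cite{Rahmani09} showed how symmetries of the topology obstruct controllability. For identical agents with a common gain, the problem reduces to controllability of the Laplacian matrix from the leaders \cite{Wang09}, which fails for many connected graphs. Zhao, Chen, Guan and Wang \cite[Theorem 2]{Zhao17} removed this obstruction by individual gains. They showed that an undirected network of heterogeneous single-input agents with fixed weights can be made controllable if and only if every agent is controllable and the topology is leader-follower connected. Their argument uses $n$ generic, pairwise distinct gains for $n$ agents.

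Related work has taken two directions. Algebraic tests for a given heterogeneous network are developed in \cite{Fuhrmann15,Xiang18}. Structural criteria are known for independent self-loops \cite{Cowan12}, free edge weights \cite{Zhang21}, parameters entering through rank-one matrices \cite{Liu19}, and linear fractional parametrizations \cite{Zhang19}. Repeated parameters were considered in \cite{ZhaoC14}, where self-loops of several types are placed at random, and the number of driver nodes is found to fall as the number of types grows. There is also a spectral form of the question, because a real symmetric matrix is controllable from every single vertex exactly when no eigenvector has a zero entry. Lindblad and Guerrero \cite{Lindblad25} obtained this property on every connected graph from $n$ algebraically independent diagonal entries, and showed how symmetries can destroy it when the entries take two values. For random two-valued entries on lattice boxes, Ganguly and Nachmias \cite{Ganguly26} proved that with high probability every eigenvector has almost full support, and they report a proof of full support for the same model.

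These results do not say how many gain values an arbitrary graph with prescribed weights needs. We know of no earlier general bound that is independent of $n$, even for maximum degree three. It is known that $\Delta+1$ colours suffice to break all automorphisms of a connected graph of maximum degree $\Delta$ \cite{Collins06}. However, breaking all automorphisms does not ensure controllability, as Example \ref{ex:bad} shows.

The contributions of this paper are the following.
\begin{enumerate}
\item The criterion of \cite{Zhao17} holds with at most $38\Delta$ gain values on every undirected graph with degrees at most $\Delta$, $\Delta\ge2$ (Theorem \ref{thm:main}, the main result). One partition of the agents serves all positive weights, all leader sets and all observable single-input single-output agents with sign-normalized outputs. The values need only avoid a proper algebraic set, which depends on the weights and the agents. The local state feedback used in \cite{Zhao17} is not required.
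\item The same partition makes a determinant attached to a connected graph irreducible for all nonzero real symmetric weights (Theorem \ref{thm:irr}). In the spectral problem, $38\Delta$ diagonal values therefore suffice on every connected graph (Corollary \ref{cor:spec}).
\item At least $\Delta-1$ values can be needed, so the worst-case number is $\Theta(\Delta)$. For directed topologies no bound in terms of the degree exists (Proposition \ref{prop:lower}).
\end{enumerate}

Section 2 fixes the terminology and the model. Section 3 contains the results and their proofs. Two examples are worked out in Section 4, and Section 5 concludes.

$\mathbf{Notations:}$ The $i$-th standard basis vector is $e_i$. For a square matrix $M$ and an index set $X$, $M[X]$ is the principal submatrix on $X$, and $\det M[\emptyset]=1$. The degree of a polynomial $f$ in the variable with index $a$ is $\deg_af$, and $f$ \emph{involves} $a$ if $\deg_af>0$. Irreducibility is always meant over $\mathbb{C}$. ``Almost all'' means outside the zero set of a nonzero polynomial.

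\section{Preliminaries}

\subsection{Graph theory}

Unless stated otherwise, $G=(V,E)$ is a simple undirected graph with $n$ vertices whose degrees are at most $\Delta$, where $\Delta\ge2$. The set of neighbors of $i$ is $N_i$, the subgraph induced by $X\subseteq V$ is $G[X]$, and $\dist$ is the unweighted distance. Given weights $w_{ij}=w_{ji}>0$ on the edges, the Laplacian matrix $L$ is defined by $(Lx)_i=\sum_{j\in N_i}w_{ij}(x_i-x_j)$. If $G$ is connected, then $\det L[X]>0$ for every $X\ne V$.

Let $\mathcal{S}(G)$ be the set of real symmetric $n\times n$ matrices $M$ such that, for $i\neq j$, $M_{ij}\ne0$ exactly when $i$ and $j$ are adjacent. The diagonal of $M$ is unrestricted.

A \emph{colouring} is a map $\chi$ from $V$ to a finite set of colours. Adjacent vertices may have the same colour. We write $V_a$ for the set of vertices of colour $a$, and $V_S=\bigcup_{a\in S}V_a$.

\begin{definition}[zero forcing \cite{AIM08,Burgarth07}]
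Let $H\subseteq Y\subseteq V$. The set $H$ \emph{forces} $Y$ if $Y\setminus H$ can be listed as $v_1,\dots,v_s$ so that, for each $i$, some vertex of $H\cup\{v_1,\dots,v_{i-1}\}$ has $v_i$ as its only neighbor in $\{v_i,\dots,v_s\}$.
\end{definition}

\begin{remark}\label{rem:anchor}
Suppose that $H$ is linearly ordered. If a vertex outside $H$ has a neighbor in $H$, call its first such neighbor its \emph{anchor}. If the vertices of a set $I$ have pairwise distinct anchors, then $H$ forces $H\cup I$. Indeed, list $I$ in the order of the anchors. The anchor of a vertex is then adjacent to no later vertex of the list.
\end{remark}

\subsection{Model formulation}

Agent $i$ is the linear system
\[
\dot x_i=A_ix_i+b_iu_i,\qquad y_i=c_i^Tx_i,\qquad x_i\in\mathbb{R}^{m_i},\quad u_i,y_i\in\mathbb{R}.
\]
The matrices and the dimensions $m_i\ge1$ may differ between agents. Each agent multiplies its output by a gain $k_i$, and the protocol is
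\[
u_i=\sum_{j\in N_i}w_{ij}(k_jy_j-k_iy_i)+u_{oi}.
\]
Here $u_{oi}$ is an independent external input if $i$ is a leader, and is zero otherwise. Put $K=\diag(k_1,\dots,k_n)$, and let $\mathcal{A},\mathcal{B},\mathcal{C}$ be block diagonal with blocks $A_i,b_i,c_i^T$, respectively. The network is
\begin{equation}\label{net}
\dot x=(\mathcal{A}-\mathcal{B}LK\mathcal{C})x+\mathcal{B}Bu_o,
\end{equation}
where the columns of $B$ are the vectors $e_i$ of the leaders.

\begin{definition}
Agent $i$ is \emph{admissible} if $(c_i^T,A_i)$ is observable and the first nonzero term of the sequence $c_i^Tb_i,\ c_i^TA_ib_i,\ c_i^TA_i^2b_i,\dots$, if there is one, is positive.
\end{definition}

The second requirement is a sign convention, which is met by replacing $c_i$ with $-c_i$ when necessary. Corollary \ref{cor:source} explains how the model of \cite{Zhao17} fits into (\ref{net}).

\begin{definition}[\cite{Ji09}]
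The topology is \emph{leader-follower connected} if no connected component of $G$ consists of followers only.
\end{definition}

\section{Main results on controllability with few gains}

The first subsection constructs the colouring and proves the irreducibility theorem. The second and third apply it to agents with different dynamics and to networks with different topologies in different orders. The last gives lower bounds.

\subsection{Irreducibility of Coloured Determinants}

Fix a colouring $\chi$ and a matrix $M\in\mathcal{S}(G)$. Take one variable $z_a$ for each colour $a$, let $Z=\diag(z_{\chi(v)}:v\in V)$, and define
\begin{equation}\label{FX}
F_X(z)=\det\big((Z+M)[X]\big)=\sum_{J\subseteq X}\det M[X\setminus J]\prod_{v\in J}z_{\chi(v)},\qquad X\subseteq V.
\end{equation}
Call a polynomial $f$ \emph{monic} if the coefficient of $\prod_az_a^{\deg_af}$ is $1$. For a set $S$ of colours, regard $f$ as a polynomial in the variables outside $S$, and let $f|_S$ be the coefficient of $\prod_{a\notin S}z_a^{\deg_af}$. This operation lets us follow a factor of $F_V$ when whole colour classes are deleted from the graph.

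\begin{lemma}\label{lem:restrict}
\begin{enumerate}
\item[1)] Every divisor of a monic polynomial is a scalar multiple of a monic polynomial.
\item[2)] If $f$ is monic, then $f|_S$ is monic, $\deg_af|_S=\deg_af$ for $a\in S$, and $(f|_S)|_{S'}=f|_{S'}$ for $S'\subseteq S$. If $g$ is also monic, then $(fg)|_S=f|_S\,g|_S$.
\item[3)] $F_X$ is monic, $\deg_aF_X=|X\cap V_a|$, and $F_X|_S=F_{X\cap V_S}$. Moreover, $F_X$ is the product of the polynomials $F_Y$ over the components $Y$ of $G[X]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonzero $f,g$ we have $\deg_a(fg)=\deg_af+\deg_ag$. The highest powers of the variables outside $S$ therefore arise in $fg$ only from the highest powers in both factors. Thus $(fg)|_S=f|_S\,g|_S$, whether or not $f,g$ are monic. Taking $S=\emptyset$ gives 1). The rest of 2) follows from the definition. Part 3) follows from (\ref{FX}) and the block structure of $M[X]$.
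\end{proof}

In this subsection all divisors are normalized to be monic.

\begin{definition}
Let $\emptyset\ne H\subseteq X\subseteq V$. We say that $X$ \emph{extends} $H$ if no colour occurs on both $H$ and $X\setminus H$, and $H$ forces $H\cup(X\cap V_a)$ for each colour $a$ that occurs on $X\setminus H$.
\end{definition}

\begin{lemma}\label{lem:extend}
If $X$ extends $H$, then every nonconstant divisor of $F_X$ involves a colour of $H$. If in addition $F_H$ is irreducible, then so is $F_X$.
\end{lemma}
\begin{proof}
Suppose that a divisor $g$ of $F_X$ involves a colour $a$ but no colour of $H$. Put $S=\chi(H)\cup\{a\}$ and $Y=H\cup(X\cap V_a)$. By Lemma \ref{lem:restrict}, $g|_S=g|_{\{a\}}$ is a nonconstant polynomial in $z_a$ alone, and it divides both $F_Y$ and $\det(z_aI+M[Y\setminus H])$. The latter has only real roots. Hence there is a real $\tau$ such that $F_Y$ vanishes identically on the hyperplane $z_a=\tau$.

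Let $\Pi$ be the coordinate projection of $\mathbb{R}^Y$ onto the coordinates in $H$, and let $Q=M[Y]+\tau(I-\Pi)$. For every real $s$, the matrix $Q+s\Pi$ has a nonzero real null vector $\psi_s$. By symmetry,
\[
0=\psi_{s'}^T(Q+s\Pi)\psi_s-\psi_s^T(Q+s'\Pi)\psi_{s'}=(s-s')(\Pi\psi_s)^T(\Pi\psi_{s'}).
\]
The infinitely many vectors $\Pi\psi_s$ are pairwise orthogonal, so one of them is zero. For this $s$, the vector $\psi_s$ vanishes on $H$. Take a forcing list $v_1,v_2,\dots$ of $Y\setminus H$. If $\psi_s$ vanishes on $H\cup\{v_1,\dots,v_{i-1}\}$, then the row of $(Q+s\Pi)\psi_s=0$ at the vertex $u$ that forces $v_i$ reads $M_{uv_i}\psi_s(v_i)=0$. By induction $\psi_s=0$, a contradiction.

Finally, if $F_X=gh$ with $g,h$ nonconstant, then both factors involve a colour of $H$. Thus $F_H=g|_{\chi(H)}\,h|_{\chi(H)}$ is reducible.
\end{proof}

Each use of Lemma \ref{lem:extend} needs new colours. To reuse colours, we split most of the graph into paths whose lengths increase strictly towards a root. The length of a path can be read from the degree of its polynomial, so it carries information at no cost in colours. The paths are chosen by the farthest-point rule familiar from clustering \cite{Gonzalez85}.

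\begin{lemma}\label{lem:paths}
Let $G$ be connected and $r\in V$. There are disjoint vertex sets $P_0=\{r\},P_1,\dots,P_s$, with union $U$, and indices $\pi(j)<j$ for $1\le j\le s$, such that:
\begin{enumerate}
\item[1)] For $j\ge1$, $P_j$ induces a path with $\ell_j\ge3$ vertices, ordered from its \emph{head} to its \emph{tail}. The head has a neighbor in $P_{\pi(j)}$.
\item[2)] If $\pi(j)\ne0$, then $\ell_{\pi(j)}>\ell_j$.
\item[3)] Every edge between $P_i$ and $P_j$ with $i<j$ contains the head of $P_j$. If $i\ne\pi(j)$, then $i\geq1$ and the other end of the edge is one of the first two vertices of $P_i$.
\item[4)] Every vertex is at distance at most $2$ from $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $U_{j-1}=P_0\cup\dots\cup P_{j-1}$ has been constructed. Choose a vertex $v$ that maximizes $\ell_j=\dist(v,U_{j-1})$. If $\ell_j\le2$, stop, so that 4) holds. Otherwise let $\pi(j)$ be the \emph{least} index $i$ with $\dist(v,P_i)=\ell_j$. Take a shortest path $p_0,p_1,\dots,p_{\ell_j}=v$ from $P_{\pi(j)}$ to $v$, and let $P_j$ consist of $p_1,\dots,p_{\ell_j}$ in this order. This is also a shortest path from $U_{j-1}$ to $v$, so
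\begin{equation}\label{dist}
\dist(p_h,U_{j-1})=h,\qquad 1\le h\le\ell_j.
\end{equation}
This gives disjointness, part 1), and the first assertion of 3).

If $\pi(j)\neq0$, the minimality of $\pi(j)$ gives $\ell_{\pi(j)}\ge\dist(v,U_{\pi(j)-1})>\ell_j$, which is 2).

Suppose that $p_1$ is adjacent to $u\in P_i$, where $i<j$ and $i\ne\pi(j)$. Then $\dist(v,P_i)=\ell_j$, so $i>\pi(j)$. Hence $p_0\in U_{i-1}$ and $\dist(u,U_{i-1})\le2$. By (\ref{dist}) applied to $P_i$, the vertex $u$ is the first or the second vertex of $P_i$.
\end{proof}

We call $\pi(j)$ the \emph{parent} of $j$, and $j$ a \emph{child} of $\pi(j)$. The indices form a tree with root $0$, which has depth $0$. The vertex $r$ is not counted as a tail. The \emph{anchor} of $j\ge1$ is the first vertex of $P_{\pi(j)}$ that is adjacent to the head of $P_j$.

For $i\ne j$, write $i\sim j$ if an edge joins $P_i$ to $P_j$ and neither index is the parent of the other. By Lemma \ref{lem:paths}, in this case $i,j\ge1$, and each end of the edge is among the first two vertices of its path. The head of $P_j$ already has a neighbor in $P_j$ and one in $P_{\pi(j)}$, and the second vertex has two neighbors in $P_j$. Therefore
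\begin{equation}\label{cross}
|\{i:i\sim j\}|\le2\Delta-4\qquad\text{for every }j.
\end{equation}
The next lemma gives a labelling of the paths in the spirit of star colourings \cite{Grunbaum73}.

\begin{lemma}\label{lem:labels}
There are labels $\kappa(0)=0$ and $\kappa(j)\in\{1,\dots,18\Delta-28\}$ for $j\ge1$, with $\kappa(j)$ of the same parity as the depth of $j$, such that:
\begin{enumerate}
\item[a)] $\kappa(j)\ne\kappa(\pi(\pi(j)))$ whenever $j$ has depth at least $2$.
\item[b)] If $i\sim j$, then $\kappa(i)$ differs from the labels of $j$, of the parent of $j$, and of all children of $j$.
\item[c)] Distinct indices with the same anchor have different labels.
\end{enumerate}
\end{lemma}
\begin{proof}
Each requirement asks two distinct indices to have different labels. It holds automatically if one of them is $0$ or if their depths have different parities. Fix a parity, and form the conflict graph of the remaining requirements on the positive indices whose depth has that parity.

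Charge to an index $i$ the following conflicts: the one with $\pi(\pi(i))$; for each $j\sim i$, the one with $j$ or $\pi(j)$, only one of which has the relevant parity; and those with the indices $j\sim\pi(i)$. Every conflict from a) or b) is then charged to one of its ends. By (\ref{cross}), each index is charged at most $1+2(2\Delta-4)=4\Delta-7$ times. Each index also lies in at most $\Delta-1$ conflicts from c).

Every nonempty subgraph of the conflict graph thus has average degree at most $2(4\Delta-7)+\Delta-1=9\Delta-15$. Remove vertices of minimum degree one at a time and label them greedily in the reverse order. This uses at most $9\Delta-14$ labels of the given parity.
\end{proof}

\begin{definition}\label{def:col}
A \emph{path colouring} of a connected graph $G$ is obtained from Lemmas \ref{lem:paths} and \ref{lem:labels} as follows. For each $a\in\{0,\dots,18\Delta-28\}$ take two colours, $a$ and $\bar a$.
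\begin{itemize}
\item Every non-tail vertex of $P_j$ receives the colour $\kappa(j)$. Thus $r$ is the only vertex of colour $0$.
\item For $j\geq1$, the tail of $P_j$ receives the colour $\overline{\kappa(\pi(j))}$.
\item Let $W_h$ be the set of vertices at distance $h$ from $U$, for $h=1,2$, and fix any order of $V$. Colour $W_1$ with at most $\Delta$ new colours, so that vertices with the same anchor in $U$ have different colours. Colour $W_2$ in the same way with at most $\Delta$ further colours, using anchors in $U\cup W_1$.
\end{itemize}
A path colouring of a disconnected graph colours each component in this way, from the same set of colours.
\end{definition}

The number of colours is at most $2(18\Delta-27)+2\Delta<38\Delta$. The construction uses only breadth-first searches and greedy labelling, so it takes polynomial time.

\begin{theorem}\label{thm:irr}
Let $G$ be connected and let $\chi$ be a path colouring. Then $F_V=\det(Z+M)$ is irreducible for every $M\in\mathcal{S}(G)$.
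\end{theorem}
\begin{proof}
By Remark \ref{rem:anchor}, $U\cup W_1$ extends $U$, and $V$ extends $U\cup W_1$. By Lemma \ref{lem:extend}, it suffices to prove that $F_U$ is irreducible. Suppose that it is not. Since $\deg_0F_U=1$, it has a nonconstant divisor $g$ that does not involve the colour $0$. We show that $g$ contains some path, in a sense made precise below, and that with any path it contains a longer one.

\medskip
\emph{Step 1: isolating the paths.} Every $F_{P_j}$ is irreducible. For $j=0$ it is linear, and for $j\ge1$ the set $P_j$ extends its tail. For a label $a$, put
\[
S(a)=\{a\}\cup\{\bar c:\ c\not\equiv a \pmod 2\}.
\]
The set $U\cap V_{S(a)}$ consists of the paths with label $a$ and the tails of all other paths whose depth has the parity of $a$. Among paths of equal depth parity, none is the parent of another. So an edge between two of them joins non-tail vertices, whose colours differ by Lemma \ref{lem:labels} b). Consequently,
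\begin{equation}\label{comp}
\text{each component of $G[U\cap V_{S(a)}]$ is a path $P_j$ with $\kappa(j)=a$, or a single tail.}
\end{equation}
Call an index $j$ \emph{captured} if $F_{P_j}$ divides $g|_{S(\kappa(j))}$. The index $0$ is not captured, because $g$ does not involve the colour $0$.

\medskip
\emph{Step 2: some index is captured.} The vertex preceding a tail is not a head, so by Lemma \ref{lem:paths} its neighbors in other paths are heads. It is therefore adjacent to exactly one tail. Hence $U$ extends the set of its non-tail vertices. By Lemma \ref{lem:extend}, $g$ involves an unbarred colour $a$. Then $g|_{S(a)}$ has an irreducible factor that involves $a$. This factor divides $F_{U\cap V_{S(a)}}$, so by (\ref{comp}) it equals $F_{P_j}$ for some $j$ with $\kappa(j)=a$.

\medskip
\emph{Step 3: adding the colours of the parent.} Choose a captured index $j$ with $\ell_j$ as large as possible, and put
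\[
a=\kappa(j),\qquad b=\kappa(\pi(j)),\qquad T=\{a,\bar b\},\qquad S=T\cup S(b).
\]
The polynomial $F_{P_j}$ involves exactly the two colours in $T$, and $T\subseteq S(a)$. Thus $F_{P_j}$ divides $g|_T=(g|_S)|_T$. Since $F_{P_j}$ is irreducible, it divides $h|_T$ for some irreducible factor $h$ of $g|_S$. In turn, $h$ divides $F_X$ for some component $X$ of $G[U\cap V_S]$.

It follows that $F_{P_j}$ divides $F_{X\cap V_T}$, and hence divides $F_Y$ for some component $Y$ of $G[X\cap V_T]$. The set $Y$ contains both colours of $T$, and it is also a component of $G[U\cap V_T]$. By (\ref{comp}), $Y=P_i$ for an index $i$ with $\kappa(i)=a$ and $\kappa(\pi(i))=b$. The index $i$ need not equal $j$. However, irreducibility gives $F_{P_i}=F_{P_j}$, and comparing total degrees gives
\begin{equation}\label{len}
\ell_i=\ell_j.
\end{equation}

\medskip
\emph{Step 4: identifying $X$.} Let $p=\pi(i)$, and let $C$ be the set of children of $p$ with label $a$, so that $i\in C$. We claim that $X$ equals
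\[
X'=P_p\cup\bigcup_{e\in C}P_e.
\]
The set $X'$ is connected, contains $P_i$, and has all its colours in $S$. It remains to show that a vertex $v\in U\setminus X'$ with a neighbor in $X'$ has its colour outside $S$. Let $v\in P_f$. There are four possibilities, and Lemma \ref{lem:labels} gives $\kappa(f)\notin\{a,b\}$ in each.
\begin{itemize}
\item If $f=\pi(p)$, then $\kappa(f)\ne b$ by parity, and $\kappa(f)\ne a$ by a) applied to $i$.
\item If $f$ is a child of $p$, then $\kappa(f)\ne b$ by parity, and $\kappa(f)\neq a$ because $f\notin C$.
\item If $f$ is a child of some $e\in C$, then $\kappa(f)\ne a$ by parity, and $\kappa(f)\ne b$ by a).
\item If $f\sim p$, or $f\sim e$ for some $e\in C$, then b) excludes both labels.
\end{itemize}
This settles the case in which $v$ is not a tail. If $v$ is a tail, then by Lemma \ref{lem:paths} its neighbors in $U\setminus P_f$ lie in paths whose parent is $f$. Hence $f=\pi(p)$, and $v$ has colour $\bar c$ with $c=\kappa(\pi(\pi(p)))$. Here $c\equiv b\pmod2$, so $\bar c\notin S(b)$, and $c\ne b$ by a), so $\bar c\notin T$. This proves $X=X'$.

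\medskip
\emph{Step 5: the parent is captured.} Neither $a$ nor $\bar b$ occurs on $P_p$. Let $X^-$ be $X$ without the tails of the paths $P_e$, $e\in C$. Only the heads of these paths have neighbors in $P_p$, and their anchors are distinct by c). So the heads can be forced from $P_p$ as in Remark \ref{rem:anchor}. By b), no edge joins two of these paths, so the forcing continues along each of them. Thus $X^-$ extends $P_p$. Also $X$ extends $X^-$, since each remaining tail is forced by the vertex preceding it.

By Lemma \ref{lem:extend}, $F_X$ is irreducible. Hence $h=F_X$, and $F_X$ divides $g|_S$. Restricting to $S(b)$ shows that $F_{P_p}=F_X|_{S(b)}$ divides $g|_{S(b)}$, so $p$ is captured. Then $p\ne0$, and Lemma \ref{lem:paths} and (\ref{len}) give $\ell_p>\ell_i=\ell_j$. This contradicts the choice of $j$.
\end{proof}

From now on $q=38\Delta$, and the colours of a path colouring are renamed as elements of $\{1,\dots,q\}$.

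\begin{corollary}\label{cor:spec}
Let $G$ be connected, let $\chi$ be a path colouring, and let $M\in\mathcal{S}(G)$. For almost all $t\in\mathbb{R}^q$, the matrix $M+\diag(t_{\chi(v)})$ has simple eigenvalues, and none of its eigenvectors has a zero entry.
\end{corollary}
\begin{proof}
Substitute $z_a=t_a-\lambda$. By Theorem \ref{thm:irr} and an invertible linear change of variables, $F_V$ becomes an irreducible polynomial in $(t,\lambda)$. It has degree $n$ in $\lambda$, whereas $F_{V\setminus\{v\}}$ has degree $n-1$. Their resultant with respect to $\lambda$ is therefore a nonzero polynomial in $t$. An eigenvector vanishing at $v$ would give a common root, so for almost all $t$ there is none, for any $v$. An eigenspace of dimension at least two would contain such an eigenvector.
\end{proof}

\subsection{Controllability of Heterogeneous-Dynamic MANs}

We first treat a connected topology with one leader. At a large real frequency, the differences between the agents can be absorbed into the matrix $M$. This is why it matters that Theorem \ref{thm:irr} holds for every $M\in\mathcal{S}(G)$. Let $N=m_1+\dots+m_n$.

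\begin{lemma}\label{lem:single}
Let $G$ be connected with positive weights, let $\chi$ be a path colouring, and let $v\in V$. Suppose that all agents are admissible and all pairs $(A_i,b_i)$ are controllable. Then there is a nonzero polynomial $\Phi_v(t_1,\dots,t_q)$ such that Network (\ref{net}), with $k_i=t_{\chi(i)}$ and the single leader $v$, is controllable whenever $\Phi_v(t)\ne0$. The degree of $\Phi_v$ is at most $2nN$, and its coefficients are integer polynomials in the weights and the entries of $A_i,b_i,c_i$.
\end{lemma}
\begin{proof}
If $n=1$, then $L=0$ and we take $\Phi_v=1$. Let $n\ge2$, and put
\[
d_i(\lambda)=\det(\lambda I-A_i),\qquad \nu_i(\lambda)=c_i^T\adj(\lambda I-A_i)b_i.
\]
Each agent is controllable and observable, so $d_i$ and $\nu_i$ are coprime. Moreover $\deg\nu_i<\deg d_i$, and the leading coefficient of $\nu_i$ is positive by the sign convention. Define
\[
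R(\lambda,t)=\diag(d_i(\lambda))+LK\diag(\nu_i(\lambda)).
\]
For $X\subseteq V$,
\begin{equation}\label{expand}
\det R[X]=\sum_{J\subseteq X}\det L[J]\prod_{i\in J}t_{\chi(i)}\nu_i(\lambda)\prod_{i\in X\setminus J}d_i(\lambda).
\end{equation}
In particular, $f=\det R$ and $f_v=\det R[V\setminus\{v\}]$ have leading coefficient $1$ as polynomials in $\lambda$. Their degrees are at most $N$ in $\lambda$ and at most $n$ in $t$. Let $\Phi_v$ be their resultant with respect to $\lambda$. The Sylvester determinant gives the assertions about its degree and coefficients.

Suppose that the network is uncontrollable at some $t$. By the Popov--Belevitch--Hautus test, there are $\lambda\in\mathbb{C}$ and vectors $\theta_i\in\mathbb{C}^{m_i}$, not all zero, such that the numbers $\eta_i=\theta_i^Tb_i$ satisfy $\eta_v=0$ and
\[
\theta_i^T(\lambda I-A_i)+(\eta^TLK)_i\,c_i^T=0,\qquad i=1,\dots,n.
\]
Here $\eta\ne0$, since otherwise controllability of the pairs $(A_i,b_i)$ would give $\theta_i=0$ for all $i$. Multiplying on the right by $\adj(\lambda I-A_i)b_i$ yields $\eta^TR(\lambda,t)=0$. As $\eta_v=0$, both $f$ and $f_v$ vanish at $(\lambda,t)$. Hence $\Phi_v(t)=0$.

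It remains to prove that $\Phi_v$ is not the zero polynomial. Otherwise, by Gauss's lemma, $f$ and $f_v$ have a nonconstant common factor $h\in\mathbb{C}[\lambda,t]$.

\emph{Case 1: $h$ does not depend on $t$.} For a root $\lambda_0$ of $h$ we have $f_v(\lambda_0,t)=0$ for all $t$. Set every $t_a$ equal to $\tau$, and let $J_0=\{i\ne v:\nu_i(\lambda_0)\ne0\}$. Only subsets of $J_0$ contribute to (\ref{expand}) for $X=V\setminus\{v\}$, and the coefficient of $\tau^{|J_0|}$ is
\[
\det L[J_0]\prod_{i\in J_0}\nu_i(\lambda_0)\prod_{i\notin J_0\cup\{v\}}d_i(\lambda_0).
\]
This is nonzero, because $J_0\ne V$ and $d_i,\nu_i$ are coprime. We have a contradiction.

\emph{Case 2: $h$ depends on $t$.} Choose a real $\lambda_0$ so large that $h(\lambda_0,\cdot)$ is nonconstant and all $d_i(\lambda_0)$ and $\nu_i(\lambda_0)$ are positive. Put $\Gamma=\diag\big(\sqrt{\nu_i(\lambda_0)/d_i(\lambda_0)}\big)$ and $M=\Gamma L\Gamma\in\mathcal{S}(G)$. Then $f(\lambda_0,t)$ is a nonzero scalar multiple of
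\begin{equation}\label{recip}
\phi(t)=\det(I+MK)=F_V(1/t_1,\dots,1/t_q)\prod_{a}t_a^{|V_a|}.
\end{equation}
By Theorem \ref{thm:irr}, $F_V$ is irreducible. Its total degree is $n\ge2$, so no variable divides it. Hence $\deg_a\phi=|V_a|$ for every $a$.

The polynomial $\phi$ is irreducible as well. Suppose that $\phi=\phi_1\phi_2$ with both factors nonconstant. As $\phi(0)=1$, both have nonzero constant terms. The polynomials $\phi_l(1/z_1,\dots,1/z_q)\prod_az_a^{\deg_a\phi_l}$, $l=1,2$, are then nonconstant, and by (\ref{recip}) their product is $F_V$, which is impossible.

It follows that $h(\lambda_0,\cdot)$ is a scalar multiple of $\phi$, so $\phi$ divides $f_v(\lambda_0,\cdot)$. But by (\ref{expand}), the latter has a nonzero constant term, and its degree in $t_{\chi(v)}$ is at most $|V_{\chi(v)}|-1$. This is again a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be an undirected graph with degrees at most $\Delta$, where $\Delta\ge2$, and let $q=38\Delta$. A map $\chi:V\to\{1,\dots,q\}$ with the following property can be computed in polynomial time from $G$ alone. For any positive edge weights and any admissible agents, there is a nonzero polynomial $\Phi(t_1,\dots,t_q)$ such that, whenever $t\in\mathbb{R}^q$, $\Phi(t)\ne0$ and $k_i=t_{\chi(i)}$, Network (\ref{net}) with any set of leaders is controllable if and only if
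\begin{enumerate}
\item[i)] every pair $(A_i,b_i)$ is controllable, and
\item[ii)] the topology is leader-follower connected.
\end{enumerate}
If i) or ii) fails, then no choice of $k_1,\dots,k_n$ makes the network controllable.
\end{theorem}
\begin{proof}
Let $\chi$ be a path colouring. If i) holds, apply Lemma \ref{lem:single} to each vertex $v$ within its own component, and put $\Phi=\prod_{v\in V}\Phi_v$. Otherwise put $\Phi=1$.

Sufficiency: By ii), every component contains a leader. Since $\Phi(t)\neq0$, that leader alone controls the component. Different components are uncoupled and have independent inputs, so the whole network is controllable.

Necessity: Suppose that $\xi\neq0$, $\xi^TA_i=\lambda\xi^T$ and $\xi^Tb_i=0$. Then $\xi^T\dot x_i=\lambda\xi^Tx_i$ for all gains and inputs, so the network is uncontrollable. Likewise, the state of a component without a leader is unaffected by $u_o$.
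\end{proof}

The first consequence strengthens \cite[Theorem 2]{Zhao17} within the model of that paper. There, a controllable pair $(A_i,b_i)$ is brought to controller canonical form by a matrix $T_i$. If $\alpha_i^T$ denotes the last row of $T_iA_iT_i^{-1}$, the protocol is
\begin{equation}\label{source}
u_i=-\alpha_i^TT_ix_i+\sum_{j\in N_i}w_{ij}(\beta_j^TT_jx_j-\beta_i^TT_ix_i)+u_{oi},\qquad\beta_i\in\mathbb{R}^{m_i}.
\end{equation}

\begin{corollary}\label{cor:source}
Let the weights be positive and let all pairs $(A_i,b_i)$ be controllable. For almost all $t\in\mathbb{R}^q$, protocol (\ref{source}) with $\beta_i=(t_{\chi(i)},0,\dots,0)^T$ makes the network controllable from every leader set for which the topology is leader-follower connected.
\end{corollary}
\begin{proof}
The first term of (\ref{source}) turns agent $i$ into a chain of $m_i$ integrators with state $T_ix_i$. With the output $y_i=e_1^TT_ix_i$, this chain is controllable and observable and has transfer function $\lambda^{-m_i}$. Theorem \ref{thm:main} applies.
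\end{proof}

The values can also be chosen explicitly. For algebraic data, a single list serves networks of all sizes.

\begin{corollary}\label{cor:values}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
\item[1)] If the weights and the entries of all $A_i,b_i,c_i$ are algebraic numbers, then the values $t_a=\exp(2^{a/q})$, $a=1,\dots,q$, satisfy $\Phi(t)\ne0$.
\item[2)] For arbitrary real data, if $t_1,\dots,t_q$ are drawn independently and uniformly from a finite set $\Omega\subset\mathbb{R}$, then $\Phi(t)\ne0$ with probability at least $1-2n^2N/|\Omega|$.
\end{enumerate}
\end{corollary}
\begin{proof}
The Lindemann--Weierstrass theorem \cite{Baker75} states that the exponentials of algebraic numbers that are linearly independent over $\mathbb{Q}$ are algebraically independent over the algebraic numbers. The numbers $2^{a/q}$ are linearly independent because $x^q-2$ has no proper factor over $\mathbb{Q}$. As $\Phi$ has algebraic coefficients, 1) follows. By the Schwartz--Zippel lemma \cite{Schwartz80}, a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/|\Omega|$ of $\Omega^q$. Since $\deg\Phi\le2n^2N$, this gives 2).
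\end{proof}

\begin{remark}
The set $\{t:\Phi(t)\neq0\}$ is open and dense, so all gains can be kept arbitrarily close to a common nominal value. Some dependence of this set on the weights is unavoidable. Consider three single integrators on a path whose middle vertex $2$ is the leader. For any positive gains, choose weights with $w_{12}k_1=w_{23}k_3$. Then $w_{23}x_1-w_{12}x_3$ evolves independently of the input.
\end{remark}

\subsection{Controllability of Heterogeneous-Topology MANs}

Now let all agents be integrator chains of order $m$, and let the states of order $l$ be exchanged over an undirected graph $G_l$ with Laplacian matrix $L_l$. With one gain per order, the criterion in \cite[Theorem 1]{Zhao17} requires both that $G_1$ be leader-follower connected and that some linear combination of $L_1,\dots,L_m$ be controllable from the leaders. The second condition disappears once $O(\Delta)$ gain values are allowed in the first order. Consider
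\begin{equation}\label{topo}
\dot x^{(l)}=x^{(l+1)}\quad(1\le l<m),\qquad
\dot x^{(m)}=-L_1Kx^{(1)}-\sum_{l=2}^m\gamma_lL_lx^{(l)}+Bu_o,
\end{equation}
where $x^{(l)}\in\mathbb{R}^n$.

\begin{corollary}
Let $G_1$ have positive weights and degrees at most $\Delta$, let $\chi$ be a path colouring of $G_1$, and put $k_i=t_{\chi(i)}$. For almost all $(t_1,\dots,t_q,\gamma_2,\dots,\gamma_m)$, Network (\ref{topo}) is controllable if and only if $G_1$ is leader-follower connected.
\end{corollary}
\begin{proof}
Let $G_1$ be leader-follower connected. By Theorem \ref{thm:main}, the network is controllable for some $t$ when all $\gamma_l$ are zero. Hence some maximal minor of the controllability matrix is a nonzero polynomial in $(t,\gamma)$. Conversely, let $\eta$ be the indicator vector of a component of $G_1$ without a leader. Then $\eta^TL_1=0$ and $\eta^TB=0$, so $\eta^T\big(x^{(m)}+\sum_{l\ge2}\gamma_lL_lx^{(l-1)}\big)$ is constant along every trajectory.
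\end{proof}

\subsection{Lower Bounds on the Number of Gains}

The bounds below already hold for single integrators $\dot x_i=u_i$, $y_i=x_i$, with unit weights and one leader. For a digraph, $N_i$ in the protocol is the set of in-neighbors of $i$, and the degree is the sum of the in-degree and the out-degree.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[1)] For all $\Delta\ge2$ and $n\ge\Delta+1$, there is a tree with $n$ vertices, maximum degree $\Delta$ and one leader on which controllability requires at least $\Delta-1$ distinct gains.
\item[2)] For infinitely many $n$, there is a strongly connected digraph with $n$ vertices, maximum degree $3$ and one leader on which controllability requires more than $n/3$ distinct gains.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Attach to the leader $\Delta-1$ leaves and a path with $n-\Delta$ vertices. If two of these leaves $i,j$ have the same gain $k$, then $\dot x_i-\dot x_j=-k(x_i-x_j)$, and the network is uncontrollable.

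2) Take two complete binary trees of depth $h\ge1$, the first directed away from its root and the second towards its root. Identify their leaves in pairs, and add an arc from the second root to the first. This digraph is strongly connected, has maximum degree $3$, and has $n=3\cdot2^h-2$ vertices. Let the first root be the leader.

Suppose that two leaves have the same gain $k$, and let $u$ be their last common ancestor in the first tree. Every vertex on the two branches from $u$ to these leaves, excluding $u$, has exactly one in-neighbor. The vector $\tilde x$ of their states therefore satisfies $\dot{\tilde x}=\tilde A\tilde x+\tilde bx_u$, where $\tilde A$ is block diagonal with two triangular blocks. Each block has the eigenvalue $-k$. The corresponding left eigenspace has dimension at least two, so it contains some $\xi\ne0$ with $\xi^T\tilde b=0$. Then $\xi^T\tilde x$ evolves independently of the input. Thus the $2^h>n/3$ leaves need pairwise distinct gains.
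\end{proof}

\section{Examples}

Both examples use the cycle with vertices $v_0,\dots,v_{23}$. The first shows that breaking symmetries is not enough, and the second carries out the construction of Section 3.1.

\begin{example}\label{ex:bad}
Take single integrators, unit weights and the leader $v_0$. Give $v_0$ the gain $t_0$, and give $v_1,\dots,v_{23}$ the gains $t_1,t_2,t_3,t_1,t_2,t_3,\dots$ in this order. No nontrivial automorphism preserves this pattern, and any two vertices at distance one or two have different parameters. Nevertheless the network is uncontrollable for every $t$.

To see this, first let $t_1,t_2,t_3>0$ and $t_0=t_3$. Then $LK$ is similar to the symmetric matrix $K^{1/2}LK^{1/2}$, which commutes with the rotation by three steps. If its eigenvalues were simple, the rotation would act as $\pm1$ on each eigenvector, and its square would be the identity. This is false. So $LK$ has a left eigenspace of dimension at least two, and hence a left eigenvector $\eta$ with $\eta_0=0$. It follows that $(\eta^TL)_0=0$, so $\eta$ remains a left eigenvector when $t_0$ is changed. The determinant of the controllability matrix therefore vanishes on an open set of $t$, and hence identically.
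\end{example}

\begin{example}
With $r=v_0$, the procedure of Lemma \ref{lem:paths} can produce
\[
P_1=(v_1,\dots,v_{12}),\qquad P_2=(v_{23},\dots,v_{18}),\qquad P_3=(v_{13},v_{14},v_{15}),
\]
with $\pi(1)=\pi(2)=0$ and $\pi(3)=1$. The indices $1$ and $2$ have the same anchor, so we take $\kappa(1)=1$, $\kappa(2)=3$ and $\kappa(3)=2$. The remaining vertices $v_{16},v_{17}$ have different anchors and may share a colour $*$. The colours of $v_0,\dots,v_{23}$ are
\[
0,\ \underbrace{1,\dots,1}_{11},\ \bar0,\ 2,\ 2,\ \bar1,\ *,\ *,\ \bar0,\ \underbrace{3,\dots,3}_{5}.
\]
For any positive weights and any controllable admissible agents, almost every choice of these seven gain values makes the network controllable from each single vertex.
\end{example}

\section{Conclusions}

For undirected networks with fixed positive weights and admissible single-input single-output agents, controllability of the agents and leader-follower connectedness remain necessary and sufficient when the $n$ individual gains of \cite{Zhao17} are replaced by at most $38\Delta$ generic shared values. The partition of the agents depends only on the graph. The worst-case number of values lies between $\Delta-1$ and $38\Delta$, whereas for directed topologies of degree three it grows linearly with $n$. The best constant in front of $\Delta$ is not determined here. The results concern exact controllability and give no bound on the control energy.

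\begin{thebibliography}{99}

\bibitem{Tanner04} H. G. Tanner, On the controllability of nearest neighbor interconnections, \emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004.

\bibitem{Ji09} Z. Ji, Z. Wang, H. Lin and Z. Wang, Interconnection topologies for multi-agent coordination under leader-follower framework, \emph{Automatica} 45 (2009).

\bibitem{Rahmani09} A. Rahmani, M. Ji, M. Mesbahi and M. Egerstedt, Controllability of multi-agent systems from a graph-theoretic perspective, \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{Wang09} L. Wang, F. Jiang, G. Xie and Z. Ji, Controllability of multi-agent systems based on agreement protocols, \emph{Sci. China Ser. F} 52 (2009).

\bibitem{Zhao17} B. Zhao, M. Z. Q. Chen, Y. Guan and L. Wang, Controllability of heterogeneous multi-agent networks, arXiv:1708.02998, 2017.

\bibitem{Fuhrmann15} P. A. Fuhrmann and U. Helmke, \emph{The Mathematics of Networks of Linear Systems}, Springer, 2015.

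\bibitem{Xiang18} L. Xiang, P. Wang, F. Chen and G. Chen, Controllability of directed heterogeneous networked MIMO systems, arXiv:1812.03302, 2018.

\bibitem{Cowan12} N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg and C. T. Bergstrom, Nodal dynamics, not degree distributions, determine the structural controllability of complex networks, \emph{PLoS ONE} 7 (2012), e38398.

\bibitem{Zhang21} Y. Zhang, Y. Xia and D.-H. Zhai, Structural controllability of networked relative coupling systems, arXiv:1911.06450, 2019.

\bibitem{Liu19} F. Liu and A. S. Morse, A graphical characterization of structurally controllable linear systems with dependent parameters, arXiv:1707.08243, 2017.

\bibitem{Zhang19} Y. Zhang and T. Zhou, Structural controllability of a networked dynamic system with LFT parameterized subsystems, arXiv:1806.03479, 2018.

\bibitem{ZhaoC14} C. Zhao, W.-X. Wang, Y.-Y. Liu and J.-J. Slotine, Individual dynamics induces symmetry in network controllability, arXiv:1403.0041, 2014.

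\bibitem{Lindblad25} O. Lindblad and E. Guerrero, Simple eigenvalues and non-vanishing eigenvectors of the Anderson model, arXiv:2512.00278, 2025.

\bibitem{Ganguly26} S. Ganguly and A. Nachmias, Eigenfunctions of Bernoulli Schr\"odinger operators have almost full support, arXiv:2612.35493, 2026.

\bibitem{Collins06} K. L. Collins and A. N. Trenk, The distinguishing chromatic number, \emph{Electron. J. Combin.} 13 (2006), R16.

\bibitem{AIM08} AIM Minimum Rank -- Special Graphs Work Group, Zero forcing sets and the minimum rank of graphs, \emph{Linear Algebra Appl.} 428 (2008).

\bibitem{Burgarth07} D. Burgarth and V. Giovannetti, Full control by locally induced relaxation, \emph{Phys. Rev. Lett.} 99 (2007), 100501.

\bibitem{Gonzalez85} T. F. Gonzalez, Clustering to minimize the maximum intercluster distance, \emph{Theoret. Comput. Sci.} 38 (1985).

\bibitem{Grunbaum73} B. Gr\"unbaum, Acyclic colorings of planar graphs, \emph{Israel J. Math.} 14 (1973).

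\bibitem{Baker75} A. Baker, \emph{Transcendental Number Theory}, Cambridge University Press, 1975.

\bibitem{Schwartz80} J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, \emph{J. ACM} 27 (1980).

\end{thebibliography}

\end{document}
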